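# Channelling Is Asymptotically as Tight as All-Different on Quasigroups with Θ(n^{3/2}) Random Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation can be modelled with not-equals constraints, with channelling constraints between primal and dual variables, or with an all-different constraint. Each model is strictly tighter than the one before. We determine how much pruning these differences are worth on a standard benchmark. Take any Latin square of order $n$ and erase its entries independently, leaving about $cn^{3/2}$ holes for a constant $c$. With high probability, arc-consistency fills almost all holes below a threshold and leaves a constant fraction open above it. The threshold is $c\approx1.567$ for not-equals constraints and $c\approx1.873$ for channelling constraints.

Our main result is a matching lower bound. For $c$ other than the channelling threshold, all-different propagation combined with strong $n^{1/6}$-consistency removes only $o(n^{3/2})$ more values than arc-consistency on the channelling constraints. Above that threshold, almost no surviving wrong value has a backtracking refutation (without nogood learning) of size below $2^{\Omega(n^{1/6})}$, under any primal or dual branching heuristic. Between the two thresholds, we obtain an exponential separation of channelling from not-equals constraints under every dynamic ordering.

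## 1. Introduction

A constraint programmer who needs a permutation has several ways to state it. Hnich, Smith and Walsh (2004) ranked the main choices. Generalized arc-consistency on an all-different constraint ($\mathrm{GAC}_\forall$) is tighter than arc-consistency on channelling constraints ($\mathrm{AC}_c$), which is tighter than arc-consistency on not-equals constraints ($\mathrm{AC}_{\ne}$). Stronger local consistencies refine this into a large hierarchy. The examples that separate its levels are built by hand, and the exponential separations use static orderings. In their experiments the gaps are uneven. With the same heuristic, channelling usually searches little more than all-different, whilst not-equals often searches far more.

We ask how much room for improvement is left above channelling. Our setting is the quasigroup with holes problem (Achlioptas, Gomes, Kautz, & Selman, 2000), in which random entries of a Latin square are erased and a completion is sought. With $\Theta(n^{3/2})$ holes, we show that the hierarchy, bounds consistency apart, collapses to two levels. Up to $o(n^{3/2})$ values, and away from two threshold densities, every level on the not-equals model prunes like $\mathrm{AC}_{\ne}$ and every other level prunes like $\mathrm{AC}_c$. The collapse extends to strong $n^{1/6}$-consistency. It holds for every Latin square, since only the holes are random.

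Section 2 fixes notation and Section 3 illustrates it. Section 4 describes the neighbourhood of a hole, and Section 5 finds the two thresholds. Section 6 proves the main lower bound, which Section 7 applies to search. Sections 8 and 9 discuss earlier work and what remains open.

## 2. Formal Background

A *Latin square* is a set $L\subseteq[n]^3$ of $n^2$ triples (row, column, symbol), no two of which agree in two coordinates. Its members are *cells*, and all other triples are *false*. Fixing one coordinate gives a *line*, and fixing two gives a *slot*. Each slot contains one cell, and two lines share at most one cell. We write $(v,i)$ for the slot of triples that agree with the cell $v$ outside coordinate $i$, and call $i$ its *type*. Distinct triples *conflict* if they share a slot. Slots of type 3 are the primal variables. Slots of types 2 and 1 are the dual variables of the rows and columns.

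A false triple $f$ lies in three slots $(f_1,1),(f_2,2),(f_3,3)$. We call $f_1,f_2,f_3$ the *cells of $f$*. Each two of them lie on one of the three lines through $f$. So the three cells determine $f$, as do any two with their indices. We view sets of false triples as hypergraphs on the cells. The length of a path or cycle is its number of triples.

Fix $\lambda>0$ and any Latin square of each order $n$. Each cell is a *hole* independently with probability $q=\sqrt{\lambda/n}$. The expected number of holes is $N=\sqrt\lambda\,n^{3/2}$. A false triple is *live* if all its cells are holes. The other false triples conflict with a given entry, so the initial domains consist of $L$ and the live triples. A hole is *open* if its primal domain still contains a false triple. "Whp" means with probability tending to 1. Binomial tail bounds show that, with probability $1-n^{-\omega(1)}$:

$(*)$ Each line has at most $2nq$ holes. Each slot $(v,i)$ has at most $\log n$ false triples whose two cells other than $v$ are holes.

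### 2.1 Propagation

Let $m$ be the number of viewpoints. For the not-equals model, $m=1$ and the slots of type 3 are called *required*. For the channelling and all-different models, $m=3$ and all slots are required. A set $G$ of live triples is *closed* if every cell of a triple of $G$ has a triple of $G$ in each of its required slots.

Propagation never removes a member of $L$. When a required slot of $v$ is reduced to $\{v\}$, arc-consistency removes all triples conflicting with $v$, and it removes nothing else. Hence the false triples left by $\mathrm{AC}_{\ne}$ ($m=1$) or $\mathrm{AC}_c$ ($m=3$) form the largest closed set.

A *$k$-strategy* is a non-empty family $\mathcal F$ of conflict-free sets of at most $k$ triples from the current domains. It must be closed under subsets and have an extension property. For $P\in\mathcal F$, put $D_P=\{t:P\cup\{t\}\in\mathcal F\}$. Whenever $|P|<k$, we require that:

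- for $m=1$, the set $D_P$ meets every slot of type 3;
- for $m=3$, the set $D_P$ contains $n$ pairwise non-conflicting triples of every line.

The propagators $\mathrm C^k_{\ne}$ ($m=1$) and $\mathrm C^k_\forall$ ($m=3$) keep exactly the triples that occur in some $k$-strategy.

The first is the domain pruning of strong $k$-consistency, in the game formulation of Kolaitis and Vardi (2000). The second is at least as tight as strong $k$-consistency on the channelling constraints together with primal and dual not-equals constraints. It also includes all-different reasoning. Indeed, suppose $|P|\le k-2$ and $t\in D_P$. Then $D_{P\cup\{t\}}\subseteq D_P$ contains a permutation of each line through $t$, and that permutation must use $t$. So $D_P$ is GAC on every line. In particular, $\mathrm C^2_\forall$ subsumes $\mathrm{GAC}_\forall$, and $\mathrm C^3_\forall$ subsumes its singleton version.

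### 2.2 Constants

Let $z$ be the largest solution in $[0,1]$ of $z=1-e^{-\lambda z^{m+1}}$. Then $x^*=z^{m+1}$ is the largest fixed point of $\varphi(x)=(1-e^{-\lambda x})^{m+1}$. Put
$$\lambda_m=\min_{\mu>0}\frac{\mu}{(1-e^{-\mu})^{m+1}},\qquad \lambda_1\approx2.455,\quad\lambda_3\approx3.509 .$$
The minimized function decreases until $e^\mu-1=(m+1)\mu$ and then increases. So $z=0$ for $\lambda<\lambda_m$. For $\lambda>\lambda_m$, we have $z>0$, and $\varphi(x)>x$ on an interval just below $x^*$. If also $m=3$, then $\lambda x^*>2$, and so $1-z<1/4$.

From now on,
$$k=\lfloor n^{1/6}\rfloor,\quad M=n^{0.4},\quad R=\lceil\sqrt{\log n}\rceil,\quad \Delta=\lceil\log\log n\rceil,\quad \eta=(\log\log n)^{-2}.$$

## 3. An Example

Let $L$ be the addition table modulo $n$, and consider putting a symbol $s\ne0$ in position $(0,0)$. This is the false triple $f=(0,0,s)$, with cells $f_3=(0,0,0)$, $f_2=(0,s,s)$ and $f_1=(s,0,s)$. Given that $f_3$ is a hole, $f$ is live with probability $q^2$. So this hole has about $\lambda$ wrong values.

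Choosing $f$ displaces $f_1$ and $f_2$. The not-equals model sees that their two primal variables need other values. The channelling model also sees that row $s$ and column $s$ each need a new place for the symbol $s$. One wrong value thus creates two or four further obligations. This explains the exponent $m+1$ in $\varphi$.

## 4. Exploring the Holes

Lemmas 1 to 3 use only that $nq^2=\lambda+O(n^{-0.05})$. We need this freedom in Section 6.

An *arrow* is a pair $(f,i)$ with $f$ false. It belongs to the slot $(f_i,i)$. Its *tail* is $f_i$, and the other two cells of $f$ are its *heads*. Its *far lines* are the three lines that contain a head but not the tail. Each head lies on two far lines. Within a given slot, an arrow is determined by any one of its heads or far lines.

The *children* of $(f,i)$ are the arrows $(g,j)$ such that $g\ne f$ is live and $g_j$ is a head of $(f,i)$. They lie in the six slots of the heads. Iterating gives a tree, the *unfolding* of the arrow. The unfolding of a hole consists of the unfoldings of the live arrows with that tail. An unfolding is *clean* if the far lines of its arrows down to depth $R$ are all distinct and avoid the initial tail.

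An *exploration* starts from a set $B=B_0$ of cells whose status is known. To *scan* a slot of a cell in $B$, go through its arrows in order. Skip an arrow if one of its far lines meets $B$. Otherwise ask whether both heads are holes. If they are, *record* the arrow and add its heads to $B$. No slot is scanned twice.

A live triple is *missed* if it lies in a completely scanned slot, is never recorded, and does not have all its cells in $B_0$. We explore unfoldings by scanning slots breadth first, and abandon any tree that exceeds $n^{0.001}$ arrows.

**Lemma 1** *In an exploration with $|B|=O(n^{0.01})$, conditional on all answers so far:*

*(a) the number of arrows recorded in the next scan is within $O(n^{-0.05})$ of Poisson$(\lambda)$ in total variation;*

*(b) for each $j\ge1$, with probability at least $1-n^{-0.4j}$, some set of fewer than $j$ holes meets every missed triple.*

**Proof:** Outside $B$, the answers impose a decreasing event. By Harris's (1960) inequality, increasing and decreasing events are negatively correlated under a product measure. So any $j$ cells outside $B$ are all holes with conditional probability at most $q^j$.

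To show (a), note that at most $3|B|$ arrows are skipped. A pair now being asked about has not been asked about before. The earlier tail would share a line with each head, and neither line is far, so it would be the present tail.

Each cell has at most $3|B|$ partners in earlier questions. Hence all but $3|B|^2$ arrows have no head with a partner in $B$. For such an arrow, with probability at least $1-6|B|q$ no partner of either head is a hole, and the heads are then unconstrained. Its success probability is therefore between $q^2(1-6|B|q)$ and $q^2$. We can thus couple the scan with $n-1$ independent trials of probability $q^2$, with error $O(n^{-0.4})$. Poisson approximation gives (a).

To show (b), we first check that a false triple $g$ with all its cells in $B$, but not all in $B_0$, has been recorded. Take the last recorded arrow with a head $u$ among the cells of $g$. The other two cells of $g$ lie on different lines through $u$, so one lies on a far line of that arrow. It cannot be an older cell, so it is the other head. The third cell is older and shares a line with each head. Neither line is far, so this cell is the tail. Thus $g$ is the recorded triple.

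Every missed triple was therefore skipped and has a head outside $B$. There are at most $18|B|^2$ such heads. The probability that $j$ of them are holes is at most $(18|B|^2q)^j\le n^{-0.4j}$. □

Unfoldings thus resemble the tree $T$ in which every vertex has six slots, each containing an independent Poisson$(\lambda)$ number of children.

Consider an arrow in a required slot. Its *compulsory* slots are the required slots of its heads that do not contain its own triple. There are $m+1$ of them. Given marks on some vertices at depth $t$, a vertex at that depth *holds* if it is marked. A higher vertex holds if each compulsory slot has a child that holds. With independent marks of probability $x$, the root of $T$ holds with probability $\varphi^t(x)$, the $t$-th iterate.

A vertex is *immortal* if it holds for every $t$ when all vertices at depth $t$ below it are marked. This has probability $x^*$. A vertex is *light* if each of its six slots has at most $\Delta$ children. We define *holds lightly* like *holds*, except that vertices above the marked level must also be light.

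The next lemma adapts an argument of Riordan (2008).

**Lemma 2** *Let $\lambda>\lambda_m$ and $p<p_1<x^*$, with $\varphi(x)>x$ on $[p,x^*)$. There is $h=\Theta(\log\log n)$ such that, with probability at least $p_1$, the tree $T$ cut at depth $h$ is* firm *in the following sense. It has at most $n^{0.001}$ vertices. Moreover, under independent marks of probability $p$ at depth $h$, with probability at least $1-n^{-9}$ its root holds lightly after the erasure of any $\log^2n$ marks.*

**Proof:** Choose $p_0<p$ with $\varphi(x)>x$ on $[p_0,x^*)$, and choose $p_2\in(p_1,x^*)$. Then $\varphi^t(x)\to x^*$ for all $x\in[p_0,1]$.

Marks of probability $p_2$ become marks of probability $p_0$ if each is erased with probability $1-p_0/p_2$. So, under $p_2$-marks at depth $t$, the probability that the root holds but fails after some single erasure is at most
$$\frac{\varphi^t(p_2)-\varphi^t(p_0)}{1-p_0/p_2}\longrightarrow0 .$$
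Fix a depth $d_1$ at which the root withstands every single erasure with probability greater than $p_2$. For large $n$ the same is true of holding lightly. Let $C\ge1$ bound the expected number of pairs of vertices at depth $d_1$. Fix $d_0$ with $\varphi^{d_0}(1)-\varphi^{d_0}(p_0)<1/(4C)$.

Let $E_0$ say that the root holds lightly when all of depth $d_0$ is marked. Let $E_{t+1}$ say that it holds lightly after any single erasure, when the marked vertices are those at depth $d_1$ satisfying $E_t$. By induction, $\Pr(E_t)\ge p_2$.

Let $u_t$ be the probability that $E_t$ occurs but the root does not hold lightly under $p_0$-marks at depth $d_0+td_1$. Then $u_0\le1/(2C)$. Failure at stage $t+1$ needs two failures at stage $t$, so $u_{t+1}\le Cu_t^2$. Hence $u_t\le2^{-2^t}$.

Take $t=\lceil3\log_2\log n\rceil$ and $h=d_0+td_1$. By Markov's inequality, with probability at least $p_2-o(1)$ the tree has at most $n^{0.001}$ vertices and has conditional failure probability at most $\sqrt{u_t}$ under $p_0$-marks. For such a tree, apply the erasure argument again. Under $p$-marks, the probability that at most $\log^2n$ erasures can cause failure is at most $(1-p_0/p)^{-\log^2n}\sqrt{u_t}\le n^{-9}$. □

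## 5. Arc-Consistency

We now construct a closed set that is nearly as large as possible and has no long chains of forced choices. A *forced path* in $G$ is a sequence of arrows of $G$ in which each arrow after the first is a child of the previous one, and lies in a required slot containing no other triple of $G$.

**Lemma 3** *Let $\lambda>\lambda_m$ and $\varepsilon>0$. There is a random set $G$ of live triples, covering a set $K$ of holes, such that $\mathbb E|K|\ge(z^m-\varepsilon)N$, $\mathbb E|G|\ge(\lambda z^{2m}-\varepsilon)N$, and:*

*(G1) $G$ is closed and has at most $\Delta+1$ triples in any slot;*

*(G2) every forced path has fewer than $d$ arrows, where $d=O(\log\log n)$;*

*(G3) $G$ has no cycle of length at most $R/2$.*

**Proof:** Call a live arrow in a required slot *sure* if its unfolding is clean and firm. We choose the parameters of firmness below. A *block* of a sure arrow is a finite subtree of its unfolding, with the same root, such that:

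- (B1) every inner vertex is light and has a child of the block in each compulsory slot;
- (B2) every leaf is sure, and its tail has a leaf of the block in each required slot;
- (B3) every path from the root to a leaf passes through a slot containing at least two children of the block.

*Choice of constants.* Fix $p$ as in Lemma 2. A *cap* is a subtree of positive depth satisfying (B1) and (B2), with "firm" in place of "sure".

First ignore lightness and read "immortal" for "firm". Then an immortal vertex of $T$ almost surely has a cap. Choose one immortal child in each compulsory slot. For $m=1$ this suffices. For $m=3$, inspect the remaining slot of each head. If it has an immortal child, add that child and make the three children of this head leaves. Otherwise repeat the construction from the two children of this head. The inspected slots are independent of the choices made. So each inner vertex has on average $4(1-z)<1$ inner children, and the construction stops.

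Choose a constant $h'$ so that such a cap of depth at most $h'$ exists with probability greater than $p$. A firm root holds when all of depth $h$ is marked. Hence firmness and immortality disagree with probability at most $x^*-p_1+o(1)$. The first $h'$ levels have constant expected size. For $p_1$ close enough to $x^*$, a true cap of depth at most $h'$ therefore exists with probability exceeding $p$ by a constant. Fix such a $p_1$, and then $h$.

*Every sure arrow has a block.* Fix a live arrow and explore from its three cells to depth $h$. If the arrow is sure, this finds its unfolding to that depth. So suppose the result is firm. For each arrow at depth $h$ reached through compulsory slots, in turn, explore $h'+R$ further levels. Mark the arrow if this is completed and yields a cap of depth at most $h'$. By Lemma 1(a), each mark has conditional probability at least $p$. So, with probability at least $1-n^{-9}$, the root holds lightly after any $\log^2n$ erasures.

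Apply Lemma 1(b) with $j=25$. Given $(*)$, only $O(\log n)$ of these further explorations miss a triple. Erase their marks. The remaining caps have sure leaves. Take all vertices that hold lightly and are joined to the root by such vertices through compulsory slots, and attach the caps. This gives (B1) and (B2). It gives (B3) because one more mark can still be erased. A union bound shows that, with probability $1-O(n^{-6})$, every sure arrow has a block of depth at most $h+h'$. Otherwise put $G=\emptyset$.

*Construction.* A *seed* is a hole with a clean unfolding, at most $\Delta$ live triples in each slot, and a sure arrow in each required slot. Start with all sure arrows whose tails are seeds. Add a block for each, then a block for each new leaf, and so on. Let $G$ consist of all triples obtained.

By Lemma 1, a hole is a seed with probability at least $(1-e^{-\lambda p_1})^m-o(1)$. It contributes on average at least $\lambda p_1(1-e^{-\lambda p_1})^{m-1}-o(1)$ starting arrows of type 3. Taking $p_1$ close enough to $x^*$ gives both expectation bounds. Every hole of $K$ is a seed or a head of an inner vertex of a block, which gives (G1).

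To show (G2), note that a forced path starts on an inner triple of some block. It must follow triples of that block until it enters a leaf or exits through the tail of the root. In either case it arrives at the root arrow of a block. It then follows that block downwards, and by (B3) stops before a leaf. Blocks are trees, so $d=4(h+h')$ suffices.

To show (G3), we prove by induction that no triple of $G$ lies on a cycle of at most $R/2$ live triples. Cleanliness gives this for the starting triples. Suppose the root of a block lies on no such cycle, but another of its triples does. Walk down the block until the cycle is first met, and then go round it. This repeats a cell within depth $h+h'+R/2+1\le R$ of the unfolding, contradicting cleanliness. □

**Theorem 1** *On any Latin square with holes of density $\sqrt{\lambda/n}$, where $\lambda\ne\lambda_m$ is fixed, whp $\mathrm{AC}_{\ne}$ ($m=1$) or $\mathrm{AC}_c$ ($m=3$) leaves*
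$$(z^m+o(1))N\ \text{ open holes and }\ (\lambda z^{2m}+o(1))N\ \text{ false triples.}$$

**Proof:** Mark all of depth $t$ in each unfolding. Let $X_t$ count the holes with an arrow that holds in each required slot. Let $Y_t$ count the arrows of type 3 that hold at these holes. In a closed set, every arrow in a required slot holds. So $X_t$ and $Y_t$ are upper bounds for the two quantities.

Apply Lemma 1 starting from one hole and from two holes. Whp nothing is missed, and the unfoldings are asymptotically independent Poisson trees. The number of live triples in a slot has bounded moments. With $x_t=\varphi^t(1)$, Chebyshev's inequality therefore gives
$$X_t/N\to(1-e^{-\lambda x_t})^m,\qquad Y_t/N\to\lambda x_t(1-e^{-\lambda x_t})^{m-1}$$
in probability and in mean. Letting $t\to\infty$ proves the upper bounds and settles the case $\lambda<\lambda_m$.

For $\lambda>\lambda_m$, the closed set $G$ of Lemma 3 survives. For large $t$, the non-negative variables $X_t-|K|$ and $Y_t-|G|$ have expectation at most $2\varepsilon N$. Since $\varepsilon$ is arbitrary, Markov's inequality finishes the proof. □

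## 6. All-Different and Higher Levels of Consistency

We next show that $G$ survives much stronger propagation. Small sets of holes are too sparse to refute its triples. An all-different constraint can also reason about a large part of a line, which needs a separate argument.

### 6.1 Small Sets

For a set $S$ of holes, a *link* is a triple of $G$ with at least two cells in $S$. Writing $f\cap S$ for the cells of $f$ in $S$, put
$$r(S)=\sum_{f\in G}\max(0,|f\cap S|-1).$$

**Lemma 4** *Whp, every set $G$ of live triples that satisfies (G3) and has at most $\Delta+2$ triples per slot has $r(S)\le(1+\eta)|S|$ whenever $|S|\le M$.*

**Proof:** Take a violating set $S$, which we may assume is connected by its links. These links cover $s=O(\Delta|S|)$ cells. Their incidence graph has cycle rank at least $r(S)-|S|+1>\eta|S|$. By (G3), $s>R/2$.

Build this hypergraph from one cell, always adding a triple with as many old cells as possible. Let $a_i$ count the triples that add $i$ new cells. Then $s=1+a_1+2a_2$, and the cycle rank is $a_1+2a_0$.

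For a triple that adds no cell, consider the step that added its last cell. If that step added two cells, our preference rule implies that the triple contains both. This contradicts (G3). So $a_0\le3(\Delta+2)a_1$, and hence $b:=a_1\ge s/(\log\log n)^5$.

Discard the triples that add no cell. The remaining incidence graph is a tree plus $b$ edges, with edges labelled by coordinates. It has at most $O(1)^s\binom{3s^2}{b}$ possible forms. Each form has at most $n^{2+a_2}$ embeddings in $L$, and each embedding consists of holes with probability $q^s$. As $s\le n^{0.4+o(1)}$, the expected number of occurrences is at most
$$n^2\,O(1)^s\,(sq\log n)^b\le n^2\,O(1)^s\,n^{-0.09b}.$$
The sum over $s>R/2$ and $b\ge s/(\log\log n)^5$ is $o(1)$. □

### 6.2 Large Hall Sets

Let $m=3$. For a line $\ell$ with free coordinates $i<j$, let $\Gamma_\ell$ be the digraph on $K\cap\ell$ with an arc $f_i\to f_j$ for each $f\in G$ on $\ell$. A large Hall set would require a cut of this digraph with few arcs in one direction.

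**Lemma 5** *For $m=3$, the set in Lemma 3 can be chosen so that whp it extends to a set $G$ of live triples satisfying (G1)–(G3), with $\Delta+2$ in (G1), and also:*

*(G4) no $\Gamma_\ell$ has a vertex partition $A,Z,A'$ with $|A|,|A'|\ge n^{0.3}$, $|Z|\le n^{0.18}$, and no arc from $A$ to $A'$.*

**Proof:** Write the set of holes as a union of independent random sets $H_1$ and $H_2$, where $H_2$ has density $n^{-0.55}$. Apply Lemma 3 to $H_1$ to obtain $G_1$ and $K_1$. All distances in this proof are in $G_1$. Balls of radius $R$ have size $n^{o(1)}$.

*Step 1: small sets expand.* In the digraph of $G_1$ on $\ell$, suppose that $|A|\le n^{0.39}$ and all arcs leaving $A$ end in a set $Z$ disjoint from $A$, with $|Z|\le n^{0.18}$. We claim that $|A|\le n^{o(1)}|Z|$.

Let $A_2$ be the vertices of $A$ with out-degree at least two. From each, follow two arcs, and continue each walk until it meets $A_2\cup Z$. By (G2), the set $S$ of visited vertices has size at most $(2d+1)|A_2|$. Counting outgoing arcs gives $r(S)\ge|S|-|Z|+|A_2|$. Since $\eta d=o(1)$, Lemma 4 gives $|A_2|\le2|Z|$. Every vertex of $A$ reaches $A_2\cup Z$ within $d$ arcs, so $|A|\le3|Z|(\Delta+2)^d$. This proves the claim, which also holds with the arcs reversed.

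*Step 2: large sets have many possible connections.* A *bridge* with *centre* $x\notin H_1$ consists of three false triples, one in each slot of $x$. Their six other cells, the *feet*, must lie in $K_1$ at pairwise distances greater than $R$.

Put $s=\lceil\log^2n\rceil$. We claim that whp the following holds for every line $\ell$ and all disjoint $s$-sets $A,A'\subseteq K_1\cap\ell$. Some pair $(a,a')\in A\times A'$ is within distance $R$, or some bridge supplies the arc $a\to a'$.

Fix $\ell$ and any two disjoint $s$-sets of its cells. There are at most $3n^{2s+1}$ choices. Each possible arc $a\to a'$ corresponds to a false triple, and the third cells of these $s^2$ triples are distinct. Start an exploration of $H_1$ from $A$, $A'$ and these third cells. Except with probability $n^{-4s}$, fewer than $10s$ third cells lie in $H_1$.

For each other third cell $x$, scan the two slots of $x$ that do not contain its triple. If both yield an arrow, take one from each, and explore the unfoldings of the four heads to depth $R$. By Lemma 1(a), with conditional probability bounded away from zero, all four explored trees meet the conditions for a seed. So there are $\Omega(s^2)$ successes, except with probability $e^{-\Omega(s^2)}$.

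By Lemma 1(b) with $j=10s$, and by $(*)$, only $O(s\log n)$ of these explorations miss a triple, except with probability $n^{-4s}$. Take a success that misses nothing. Its four heads are seeds, and the ball of radius $R$ about each contains only that head and its explored descendants. We therefore have a bridge if $a,a'\in K_1$ are more than $R$ apart. The union bound proves the claim.

Now let $A,A'\subseteq K_1\cap\ell$ be disjoint and of size at least $n^{0.39}$. Averaging over their $s$-subsets gives at least $|A||A'|/s^2$ pairs as in the claim. Only $|A|n^{o(1)}$ pairs are within distance $R$. So at least $n^{0.78-o(1)}$ bridges with distinct centres supply arcs from $A$ to $A'$.

*Step 3: adding bridges.* By $(*)$, a centre has at most $\log^3n$ bridges. Each centre in $H_2$ *draws* one of its bridges uniformly at random. Two bridges with different centres *clash* if a foot of one is within distance $R$ of a foot of the other. By $(*)$, the bridges that clash with a given bridge have at most $n^{1/2+o(1)}$ centres.

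Form $G$ by adding to $G_1$ every drawn bridge that clashes with no drawn bridge. The new triples are live, $G$ is closed, and each old hole gains at most one triple. After its first two arrows, a forced path lies in $G_1$, so (G2) holds with $d$ increased by two. Any new cycle contains a path in $G_1$ between two feet, so (G3) holds.

*Step 4: proof of (G4).* Suppose that $A,Z,A'$ is a forbidden partition. Each centre in $A$ has an arc to one of its feet, which lies in $A\cup Z$. These feet are distinct, so $|A\cap K_1|\ge(|A|-|Z|)/2$. The same holds for $A'$.

Choose sets $A_0\subseteq A\cap K_1$ and $A_0'\subseteq A'\cap K_1$ of size $\lceil n^{0.2}\rceil$. Delete $Z$ from the digraph of $G_1$. Let $A_1$ be the vertices reachable from $A_0$, and $A_1'$ those that reach $A_0'$. These sets lie in $A$ and $A'$ respectively. By Step 1, both have size greater than $n^{0.39}$.

Given $H_1$, the pair $(A_1,A_1')$ is determined by $\ell,Z,A_0,A_0'$. It therefore has $\exp(O(n^{0.2}\log n))$ possible values. Fix one, and list the bridges given by Step 2. Reveal $H_2$ in rounds, as follows.

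1. Inspect up to $n^{0.56}$ listed centres, stopping at the first one in $H_2$.
2. If it drew its listed bridge, inspect the uninspected centres of all clashing bridges, stopping at the first one in $H_2$. The round succeeds if there is none.
3. Remove from the list all bridges with inspected centres, and all that clash with a drawn bridge seen in this round.

A round sees at most two drawn bridges, so it removes $O(n^{0.56})$ entries. We can therefore run $\lfloor n^{0.21}\rfloor$ rounds. Each succeeds with conditional probability at least $1/(2\log^3n)$, and a success puts an arc from $A_1$ to $A_1'$ into $G$. All rounds fail with probability at most $\exp(-n^{0.21-o(1)})$. A union bound over the pairs proves (G4). □

### 6.3 Safe Assignments

The rest of the argument is deterministic. Fix $G$, covering $K$, from Lemma 3 if $m=1$ and from Lemma 5 if $m=3$. Assume the conclusion of Lemma 4, and put $\theta=1/(18d)$.

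For $S\subseteq K$, an *$S$-solution* is a set $Q\subseteq G$ with two properties at each $v\in S$. No slot of $v$ contains two triples of $Q$. If some slot of $v$ contains a triple of $Q$, then every required slot of $v$ does.

We say that $Q$ *uses* its own triples, and also every cell of $L$ that is not a cell of any of them. For $P\subseteq L\cup G$, an $S$-solution *for $P$* is one that uses all of $P$. Call $P$ *safe* if it has an $S$-solution whenever $|S|\le M/2$. Let $V(P)$ consist of $P\cap K$ and the cells of the false triples in $P$.

**Lemma 6** *Let $U\supseteq V(P)$, and let $S$ be minimal among the supersets of $U$ with no $S$-solution for $P$. Then every hole of $W=S\setminus U$ lies in at least two links of $S$, and*
$$r(S)-r(U)\ge(1+\theta)|W|.$$

**Proof:** Call a triple *private* to $w\in W$ if $w$ is its only cell in $S$. Adding or deleting it affects neither $P$ nor the conditions at the other holes of $S$.

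Suppose $w$ lies in at most one link. Take a solution on $S\setminus\{w\}$ and delete the triples private to $w$. If the link is chosen, fill the other required slots of $w$ with private triples. This gives an $S$-solution for $P$, a contradiction.

Call $w\in W$ *plain* if it lies in exactly two links, each having exactly two cells in $S$, both in $W$. Suppose that plain holes $w_1,\dots,w_{2d+1}$ form a path, with $w_i$ in the links $e_{i-1}$ and $e_i$. Take a solution on the rest of $S$. Delete $e_1,\dots,e_{2d}$ and all triples private to these holes.

If $e_0$ is chosen, add $e_1,e_2,\dots$ for as long as $e_i$ is the only triple of $G$ in a required slot of $w_i$. Do the same from the other end. By (G2), the two runs do not meet. At a hole of the path with a chosen link, every unfilled required slot contains a private triple. Filling these slots again gives a contradiction. With (G3), it follows that the plain holes form paths of at most $2d$ holes.

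Share the contribution of each link to $r(S)-r(U)$ equally among its cells in $W$. A share is $1$ if the link meets $U$, and is otherwise $1/2$ or $2/3$. A plain hole receives $1$. Any other hole with $j$ links receives at least $1+j/12$.

Let $\Sigma$ be the sum of $j$ over the holes of $W$ that are not plain. There are at most $\Sigma/2$ such holes and at most $\Sigma/2$ maximal plain paths. Thus $|W|\le(2d+1)\Sigma/2$, and
$$r(S)-r(U)\ge|W|+\Sigma/12\ge(1+\theta)|W|.\qquad\square$$

For $|P|\le k$, let $U(P)$ maximize $r(U)-(1+\theta/2)|U|$ subject to $V(P)\subseteq U\subseteq K$ and $|U|\le M$.

**Lemma 7** *For $P\subseteq L\cup G$ with $|P|\le k$:*

*(a) $|U(P)|=O(d|P|)$;*

*(b) $P$ is safe iff it has a $U(P)$-solution;*

*(c) if $P$ is safe, then $P\cup\{t\}$ is safe for all but $|P|n^{o(1)}$ triples $t\in L\cup G$.*

**Proof:** Write $U=U(P)$. Comparison with $V(P)$ shows that the maximum is at least $-6|P|$. By Lemma 4 it is at most $-\theta|U|/4$. This gives (a).

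To show (b), suppose that $P$ has a $U$-solution but is unsafe. Lemma 6 gives a set $S\supsetneq U$ with $|S|\le M$ that contradicts the choice of $U$. The converse follows from (a).

To show (c), note that cells outside $K$ are used by every solution. For other $t$, put $V=V(\{t\})$. By (a) and (G1), all but $|P|n^{o(1)}$ choices of $t$ have $V$ at distance greater than $4/\theta$ from $U$. Take such a $t$. By (G3), $r(U\cup V)=r(U)+|V|-1$.

Suppose $P\cup\{t\}$ is unsafe. Apply Lemma 6 to it and $U\cup V$, obtaining $S$ and $W$ with $|S|\le M$. By the choice of $U$,
$$(1+\theta)|W|\le r(S)-r(U\cup V)\le(1+\theta/2)(|W|+|V|)-|V|+1.$$
Hence $|W|\le2/\theta+3$. The component of $S$ containing $V$ therefore misses $U$, and by (G3) it is a tree. If it contained a hole of $W$, a farthest one from $V$ would lie in just one link. So the component is $V$ itself.

Take an $(S\setminus V)$-solution for $P$ and delete all triples meeting $V$. If $t$ is false, add $t$ and one triple from each other required slot of its cells. This is an $S$-solution for $P\cup\{t\}$, a contradiction. □

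**Theorem 2** *On any Latin square with holes of density $\sqrt{\lambda/n}$, with $\lambda$ fixed and $k=\lfloor n^{1/6}\rfloor$, whp:*

*(a) if $\lambda\ne\lambda_1$, then $\mathrm C^k_{\ne}$ removes only $o(n^{3/2})$ triples that $\mathrm{AC}_{\ne}$ keeps;*

*(b) if $\lambda\ne\lambda_3$, then $\mathrm C^k_\forall$ removes only $o(n^{3/2})$ triples that $\mathrm{AC}_c$ keeps.*

**Proof:** For $\lambda<\lambda_m$ this follows from Theorem 1. For $\lambda>\lambda_m$, we show that the safe sets of size at most $k$ form a $k$-strategy. The empty set is safe, so by Lemma 7(c) this strategy contains $\{t\}$ for every $t\in L\cup G$. The last paragraph of the proof of Theorem 1 then gives the result.

Safe sets are conflict-free and closed under subsets. To show the extension property, let $P$ be safe with $|P|<k$. Put
$$X=(L\cup G)\setminus D_P,\qquad S_0=\bigcup_{t\in X}U(P\cup\{t\}).$$
By Lemma 7, $|X|\le kn^{o(1)}$ and $|S_0|\le k^2n^{o(1)}\le M/4$.

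For every $S\subseteq K$ with $|S|\le M/4$, there is thus an $(S\cup S_0)$-solution $Q$ for $P$. By Lemma 7(b), $Q$ uses no triple of $X$. It uses exactly one triple in each required slot of each hole in $S$. Hence $D_P$ meets every required slot, which proves (a).

To show (b), take a line $\ell$ with free coordinates $i<j$. Its cells outside $K$ belong to $D_P$. We need a perfect matching between the slots $(v,i)$ and the slots $(v,j)$, for $v\in K\cap\ell$, whose edges are triples of $D_P$. If there is none, Hall's theorem gives $Y,Y'\subseteq K\cap\ell$ with $|Y|+|Y'|>|K\cap\ell|$ and no edge from a slot $(y,i)$ with $y\in Y$ to a slot $(y',j)$ with $y'\in Y'$.

Suppose $|Y|\le2n^{0.3}$. Take $S=Y\cup((K\cap\ell)\setminus Y')$. The triples used by $Q$ map $Y$ injectively into the smaller set $(K\cap\ell)\setminus Y'$, a contradiction. The same argument applies to $Y'$.

So both sets are larger than $2n^{0.3}$. Remove from both the at most $2|X|$ cells whose slots on $\ell$ contain a triple of $X$. Call the results $A$ and $A'$. They are disjoint, since a cell of $Y\cap Y'$ must itself be in $X$. No arc of $\Gamma_\ell$ goes from $A$ to $A'$. At most $4|X|\le n^{0.18}$ vertices lie outside them. This contradicts (G4). □

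Restricted path consistency, path inverse consistency and singleton arc-consistency lie between arc-consistency and strong 3-consistency (Debruyne & Bessière, 1997). Apart from bounds consistency, every entry in the hierarchy of Hnich et al. (2004, Theorem 9) therefore lies between $\mathrm{AC}_{\ne}$ and $\mathrm C^3_{\ne}$, or between $\mathrm{AC}_c$ and $\mathrm C^3_\forall$. Theorems 1 and 2 give the threshold and the asymptotic pruning of each.

## 7. Search with Dynamic Orderings

Consider a backtracking algorithm that, at each node, splits the domain of one variable into two or more parts. The choices are arbitrary, and no nogoods are learnt. The variable is primal for $m=1$, and primal or dual for $m=3$. Each node may apply any propagation no tighter than $\mathrm C^j_{\ne}$ ($m=1$) or $\mathrm C^j_\forall$ ($m=3$), where $j=\lfloor k/2\rfloor$. For $m=3$ this includes maintaining GAC on all the all-different constraints. A *refutation* of a triple is a search tree for the instance with that triple assigned, in which every leaf fails.

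**Theorem 3** *On any Latin square with holes of density $\sqrt{\lambda/n}$, where $\lambda>\lambda_m$ is fixed, whp all but an $o(1)$ fraction of the false triples left by $\mathrm{AC}_{\ne}$ ($m=1$) or $\mathrm{AC}_c$ ($m=3$) have no refutation with fewer than $2^{k/2-1}$ leaves.*

**Proof:** By Theorems 1 and 2, it suffices to consider a triple $f$ that occurs in a $k$-strategy $\mathcal F$. Suppose that the domains at a node of a refutation contain $D_P$, where $P\in\mathcal F$ and $|P|\le k-j$. We show by induction on height that at least $2^{k-j-|P|}$ leaves lie below this node.

This is trivial for $|P|=k-j$. Otherwise, the sets $P'$ with $|P'|\le j$ and $P\cup P'\in\mathcal F$ form a $j$-strategy. So propagation keeps $D_P$, and the node must branch.

If $D_P$ meets only one part of the split, pass to that child with the same $P$. If it meets two parts, in triples $t$ and $t'$, then the corresponding children contain $D_{P\cup\{t\}}$ and $D_{P\cup\{t'\}}$. Each contributes at least half the claimed number of leaves. Taking $P=\{f\}$ at the root proves the theorem. □

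**Corollary 1** *For fixed $\lambda_1<\lambda<\lambda_3$, whp $\mathrm{AC}_{\ne}$ leaves $\Theta(n^{3/2})$ false triples. All but an $o(1)$ fraction of them are removed by $\mathrm{AC}_c$ without search, yet need $2^{\Omega(n^{1/6})}$ leaves to refute in the not-equals model, under any dynamic ordering.*

**Proof:** Apply Theorem 1 to both models and Theorem 3 with $m=1$. □

## 8. Related Work

Hnich et al. (2004) proved exponential gaps between all three models, using constructed instances and static orderings. Corollary 1 shows that the gap between not-equals and channelling also occurs on random instances and under every ordering. We do not rely on the assertion in their Theorem 9 that $\mathrm{GAC}_\forall$ dominates singleton arc-consistency on triangle preserving problems. That assertion fails on a 5-cycle of two-variable permutations.

Bessiere, Katsirelos, Narodytska and Walsh (2009) showed that no polynomial-size clausal decomposition achieves GAC on all-different for all domains. Theorem 2 shows that channelling nearly achieves it on this benchmark.

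Achlioptas et al. (2000) introduced quasigroups with holes and fitted the location of the hard region experimentally by a multiple of $n^{1.55}$. Dotú, del Val and Cebrián (2003) studied channelled models of quasigroup completion. The scale $n^{3/2}$ appears in the work of Ghandehari, Hatami and Mahmoodian (2005), who showed that every Latin square has a critical set of size at most $n^2-\frac{\sqrt\pi}{2}n^{3/2}$. Atkins and Sayir (2014) computed erasure thresholds for permutation constraints of fixed size joined by a random graph. We know of no earlier proof of sharp propagation thresholds for Latin squares with random holes, or of a lower bound for stronger propagation that starts at the same density.

The constants $\lambda_1$ and $\lambda_3$ are the mean degrees at which 2-cores appear in random 3-uniform and 5-uniform hypergraphs (Molloy, 2005). Lemmas 2 and 3 follow Riordan's (2008) method of certifying a core by robust finite trees. Deriving refutation lower bounds from sparse small subproblems goes back to Chvátal and Szemerédi (1988) and Ben-Sasson and Wigderson (2001). Molloy and Salavatipour (2007) used the absence of long forcing paths for this purpose, as we do in Lemma 6. The set $U(P)$ is a closure in the style of Hrushovski (1993). The additional work here is to carry these methods into an arbitrary Latin square and to handle the large Hall sets available to a global constraint.

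## 9. Conclusions

On Latin squares with $\Theta(n^{3/2})$ random holes, channelling raises the threshold of propagation from about $1.567\,n^{3/2}$ holes to about $1.873\,n^{3/2}$. All-different constraints and strong $n^{1/6}$-consistency raise it no further. Since GAC is the most that can be inferred from one permutation, no other way of propagating the permutations separately can raise it either.

These results are asymptotic and exclude the threshold densities themselves. They leave room for all-different to remove $o(n^{3/2})$ further values, which may matter at small orders. Above $\lambda_3$, we have not determined which surviving values belong to other completions. Theorem 3 excludes short refutations in either case. It remains open whether nogood learning or linear programming can pass the channelling threshold in polynomial time.
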